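# Implicit Optimism of Variance-Reduced Learning under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under random reshuffling, the search direction of SAGA is a biased estimate of the gradient. Existing analyses bound the size of this bias and treat it as an error. We ask in which direction it points, and find that it points forward along the trajectory, by about 5/12 of an epoch. This leads to two contributions. First, SAGA with reshuffling solves monotone equations, including convex–concave games, without extragradient steps, momentum, or averaging. For small step-sizes it converges linearly on every solvable bilinear game with $N\ge3$ summands, whereas SAGA with uniform sampling diverges on these games for every constant step-size. Second, we prove matching lower bounds. For strongly monotone problems with condition number $\kappa\gtrsim\sqrt N$, the worst-case number of iterations per digit of accuracy is $\Theta(N\kappa+N^{1/3}\kappa^{4/3})$, against $\Theta(\kappa^2)$ for uniform sampling. SVRG and AVRG are shown not to share the effect.

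## I. Introduction and Motivation

Variance-reduced algorithms such as SAGA [2] and SVRG [3] were designed around unbiased gradient estimates. Ying, Yuan, and Sayed [1] observed that SAGA loses this property under random reshuffling (RR). They proved that it still converges linearly on strongly convex risks, argued that the bias is harmless, and introduced the constant-storage method AVRG. Later works obtained further guarantees for minimization without replacement [4]–[7]. To our knowledge, the *direction* of the bias has not been examined.

That direction is decisive in games. On a bilinear game, gradient descent–ascent spirals outward. The classical remedy is to evaluate the gradient at a predicted future point, as in the extragradient method [8] and Popov's optimistic method [9]. Accordingly, the guarantees for SAGA with uniform sampling require strong monotonicity or a form of cocoercivity. They give $O((N+\kappa^2)\log(1/\epsilon))$ iterations in the strongly monotone case [10], [11].

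Reshuffling has not been known to replace the prediction step. It improves descent–ascent on strongly monotone problems [12], and extragradient on strongly monotone or affine problems [13]. On general monotone problems, even reshuffled extragradient can diverge [14]. The closest positive results are the following two.

- The work [14] adds order reversal and anchoring to extragradient. Assuming Lipschitz Jacobians and a variance bound, it obtains a squared residual of $\widetilde O(T^{-1/3})$ after $T$ epochs, without storing a table.
- The work [15] combines shuffling, extragradient, and variance reduction. It obtains $O(N\kappa^2\log(1/\epsilon))$ iterations for strongly monotone summands.

We show that SAGA under RR makes the prediction by itself. Assuming only Lipschitz summands with a monotone, or strongly monotone, average, it improves these two bounds to $O(T^{-1}+N^{-1}T^{-1/2})$ and $O((N\kappa+N^{1/3}\kappa^{4/3})\log(1/\epsilon))$, respectively. We then prove that our linear rates and their step-size ranges are sharp up to absolute constants. These results describe what the sampling order does to an existing algorithm. They are not a record among all finite-sum methods, since explicit extrapolation with independent sampling attains $O((N+\sqrt N\kappa)\log(1/\epsilon))$ [16].

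Three ideas are borrowed. Exchanging two entries of a permutation to control dependence comes from [17]. Shifting the iterate by the table sum was used in [2] to relate SAGA to Finito. The principle that the second-order term of an epoch decides convergence on monotone problems is emphasized in [14].

The problem is to find a point of
$$
\mathcal W^\star=\{w\in\mathbb R^M: F(w)=0\},\qquad F(w)=\frac1N\sum_{n=1}^N F_n(w). \tag{1}
$$
Risk minimization corresponds to $F_n=\nabla Q(\cdot\,;x_n)$. The game $\min_u\max_v\frac1N\sum_nQ(u,v;x_n)$ corresponds to $w=(u,v)$ and $F_n=(\nabla_uQ,-\nabla_vQ)$. We write $d(w)$ for the distance from $w$ to $\mathcal W^\star$.

**Assumption 1 (Monotone problem).** The set $\mathcal W^\star$ is nonempty, and for all $n,w_1,w_2$,
$$
\|F_n(w_1)-F_n(w_2)\|\le\delta\|w_1-w_2\|, \tag{2}
$$
$$
(F(w_1)-F(w_2))^{\mathsf T}(w_1-w_2)\ge0. \tag{3}
$$

For linear rates we add either an error bound or strong monotonicity, and set $\kappa=\delta/\nu$:
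$$
\|F(w)\|\ge\nu\, d(w), \tag{EB}
$$
$$
(F(w_1)-F(w_2))^{\mathsf T}(w_1-w_2)\ge\nu\|w_1-w_2\|^2. \tag{SM}
$$
A bilinear game has $F(w)=Aw+b$ with $A^{\mathsf T}=-A\neq0$. If it is solvable, then (EB) holds with $\nu$ equal to the smallest nonzero singular value of $A$. Throughout, $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants.

## II. SAGA with Random Reshuffling

The listing covers two conventions. The choice $\theta=0$ stores the current iterate, as in [2], and $\theta=1$ stores the updated iterate, as in [1]. Our results hold for both. The table is initialized by one pass over the data, as in [2].

> **SAGA with Random Reshuffling**
>
> **Initialization:** choose $w_0^0$ and set $\phi_{0,n}^0=w_0^0$ for all $n$.
>
> **For** $t=0,1,\dots$, draw an independent uniform permutation $\sigma^t$. **For** $i=0,\dots,N-1$, let $n_i=\sigma^t(i+1)$ and compute
> $$\widehat g_i^{\,t}=F_{n_i}(w_i^t)-F_{n_i}(\phi_{i,n_i}^t)+\frac1N\sum_{n=1}^NF_n(\phi_{i,n}^t), \tag{4}$$
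> $$w_{i+1}^t=w_i^t-\mu\widehat g_i^{\,t},\qquad \phi_{i+1,n_i}^t=w_{i+\theta}^t, \tag{5}$$
> leaving the other history variables unchanged.
>
> **After each epoch**, set $w_0^{t+1}=w_N^t$ and $\phi_{0,n}^{t+1}=\phi_{N,n}^t$.

We omit the superscript $t$ within an epoch, and write $\mathbb E_t$ for expectation conditioned on the earlier epochs. We also set
$$
h=\mu N,\qquad \eta=\mu N\delta,\qquad f=f_t=\|F(w_0^t)\|. \tag{6}
$$

### A. Properties of the History Variables

Each $\phi_{i,n}$ is an earlier iterate. Its *age* is the number of updates that separate it from $w_i$. The following facts come from the description of the table in [1].

**Observation 1.** The entry subtracted in (4) has not yet been refreshed in the current epoch, so $\phi_{i,n_i}=\phi_{0,n_i}$.

**Observation 2.** At iteration $i$ of an epoch $t\ge1$, the $i$ refreshed entries have average age $(i+1)/2-\theta$. Each remaining entry has expected age $i+(N+1)/2-\theta$.

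The motion within an epoch is controlled by the residual $f$, even when the solution is far away.

**Lemma 1 (Inner differences).** Let $\eta\le1/100$. For every realization, every epoch, and all $i,k,n$,
$$
\|\phi_{i,n}-w_0\|\le2hf,\qquad \|\widehat g_i-F(w_0)\|\le6\eta f,\qquad \|w_i-w_k\|\le1.06\,hf. \tag{7}
$$
This remains true if the step-size changes between epochs with $0.6\mu_t\le\mu_{t+1}\le\mu_t$.

**Proof:** See Appendix A. ∎

### B. Direction of the Bias

Under uniform sampling with replacement, (4) is unbiased. On a bilinear game the mean iterate therefore obeys $\bar w_{k+1}=\bar w_k-\mu F(\bar w_k)$. Skew-symmetry gives $d(\bar w_{k+1})^2=d(\bar w_k)^2+\mu^2\|F(\bar w_k)\|^2$. By Jensen's inequality,
$$
\mathbb E\,d(w_k)^2\ge(1+\mu^2\nu^2)^k\,d(w_0)^2\qquad\text{for every }\mu>0. \tag{8}
$$

To see what RR changes, take $F_n(w)=Aw+b_n$ and evaluate (4) along a prescribed straight path $w_i=w_0+ip$ that extends through the previous epoch. The result is $F(w_i+\ell p)$, where the *lead* $\ell$ is the age of the subtracted entry minus the average age of the table. The two observations give
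$$
\mathbb E\,\ell=\frac{i(N+i)}{2N},\qquad \bar\ell=\frac1N\sum_{i=0}^{N-1}\frac{i(N+i)}{2N}=\frac{(N-1)(5N-1)}{12N}. \tag{9}
$$
The direction thus anticipates the trajectory by about $5N/12$ iterations. A lead of $1/2$ corresponds to the implicit midpoint rule, which preserves $d(w)$ on a bilinear game. We measure the excess over this value by
$$
\beta=\frac{2\bar\ell-1}{N}=\frac{5N^2-12N+1}{6N^2}. \tag{10}
$$
For $N\ge3$ we have $5/27\le\beta<5/6$.

This calculation is only motivation, because the actual path is curved and depends on the permutation. The next lemma shows that the dependence is weak.

**Lemma 2 (Dependence between samples and iterates).** If $\eta\le1/100$, then for $0\le i<N$ and $0\le k\le N$,
$$
\big\|\mathbb E_t\,(F_{n_i}-F)(w_k)\big\|\le 33\,\eta^2f/N. \tag{11}
$$

**Proof:** See Appendix B. ∎

### C. Convergence Analysis

For $0\le i<N$, introduce the weights
$$
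c_i=\frac{N-1-2i}{2N},\qquad m_i=1+c_{(i-\theta)\bmod N}. \tag{12}
$$
They satisfy $|c_i|\le1/2$, $\sum_ic_i=0$, $m_i>0$, and $\sum_im_i=N$. Define the shifted iterate and the accumulated dependence by
$$
z^t=w_0^t+\mu c_0\Big(\sum_{n=1}^NF_n(\phi_{0,n}^t)-\theta F(w_0^t)\Big), \tag{13}
$$
$$
\xi=\sum_{i=0}^{N-1}\mathbb E_t\Big[(F_{n_i}-F)(w_i)+c_i\,(F_{n_i}-F)(w_{i+\theta})\Big]. \tag{14}
$$
The constant (10) now reappears for arbitrary Lipschitz summands.

**Lemma 3 (Mean-square error identity).** Let $N\ge2$ and $\eta\le1/100$. For every $w^\star\in\mathcal W^\star$, possibly depending on the earlier epochs,
$$
\begin{aligned}
\mathbb E_t\|z^{t+1}-w^\star\|^2={}&\|z^t-w^\star\|^2-\beta h^2f^2-2\mu\sum_{i=0}^{N-1}m_i\,\mathbb E_t\big[F(w_i)^{\mathsf T}(w_i-w^\star)\big]\\
&-2\mu\,\xi^{\mathsf T}(z^t-w^\star)+R,
\end{aligned} \tag{15}
$$
where $|R|\le37\eta h^2f^2$ and $\|\xi\|\le50\eta^2f$. Moreover, for $0\le i<N$,
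$$
\|z^t-w_i\|\le2\eta\, d(z^t),\qquad\text{so that}\qquad 0.98\,d(z^t)\le d(w_i)\le1.02\,d(z^t). \tag{16}
$$

**Proof:** See Appendix C. ∎

The term $-\beta h^2f^2$ is the dissipation that an extragradient step would ordinarily supply. With the energy function $V_t=\mathbb E\,d(z^t)^2$, it yields the two convergence theorems.

**Theorem 1 (Linear convergence).** Let Assumption 1 hold and let $N\ge3$. Then $V_{t+1}\le\alpha V_t$, and hence $\mathbb E\,d(w_0^t)^2\le1.1\,\alpha^t d(w_0^0)^2$, in each of the following cases.

(a) Under (EB), with
$$
\eta\le\frac{\beta}{210}\min\Big\{1,\frac N\kappa\Big\},\qquad \alpha=1-\frac\beta4(\mu N\nu)^2.
$$

(b) Under (SM), with
$$
\eta\le\frac{\beta}{210}\min\Big\{1,\Big(\frac{N^2}\kappa\Big)^{1/3}\Big\},\qquad \alpha=1-\mu N\nu.
$$

**Proof:** See Appendix D. ∎

**Theorem 2 (General monotone problems).** Let Assumption 1 hold and let $N\ge3$.

(a) If $\eta=\frac\beta{210}\min\{1,(N^2/T)^{1/4}\}$, then
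$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|F(w_0^t)\|^2\le\frac{3\delta^2d(w_0^0)^2}{\beta\eta^2T}=O\Big(\frac1T+\frac1{N\sqrt T}\Big)\,\delta^2d(w_0^0)^2 .
$$

(b) If epoch $t$ uses $\mu_t=\mu_0/\sqrt{t+1}$ with $0<\mu_0N\delta\le\beta/210$, then $w_0^t$ converges almost surely to a point of $\mathcal W^\star$.

**Proof:** See Appendix D. ∎

**Remark.** By (8) and Theorem 1(a), changing only the sampling rule turns exponential divergence into exponential convergence on every solvable bilinear game. The condition $N\ge3$ is necessary. For $N=2$ we have $\beta=-1/8$. On a bilinear game with equal summands, where $\xi=0$, identity (15) then gives divergence for all $\eta<1/296$.

## III. Limits of the Effect

Our examples lie in the plane, which we identify with $\mathbb C$ through $w=u+\jmath v$, where $\jmath^2=-1$. The map $w\mapsto\lambda w$ is the field of the quadratic game
$$
Q(u,v)=\tfrac12(\operatorname{Re}\lambda)(u^2-v^2)-(\operatorname{Im}\lambda)\,uv .
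$$
It satisfies (EB) when $|\lambda|\ge\nu$, and (SM) when $\operatorname{Re}\lambda\ge\nu$.

### A. Worst-Case Convergence Rates

Each step-size condition in Theorem 1 has two parts, and each part excludes an actual instability. The first instability arises when the iterates rotate many times within one epoch.

**Lemma 4 (Fast rotations).** There is an absolute constant $K\ge1$ with the following property. Let $N\ge3$ and $F_n(w)=\lambda w$ for all $n$, where $|\lambda|=\delta$ and $0\le\operatorname{Re}\lambda\le\delta/(4\sqrt N)$. If $\eta\ge K$ and $w_0^0=1$, then $\mathbb E|w_0^t|^2$ is unbounded.

**Proof:** See Appendix E. ∎

The second arises when differences between the summands tilt a slow rotation outward.

**Lemma 5 (Slow rotations).** There is an absolute constant $\zeta_0\in(0,1/100]$ with the following property. Let $N\ge3$, $\mu>0$, and $0<\zeta\le\zeta_0$. Choose $s_n\in\{0,\pm1\}$ with zero sum and at most one zero entry, and set
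$$
F_n(w)=(\lambda+\gamma s_n)w,\qquad \gamma=\frac{\zeta}{2h}e^{-\jmath\pi/4},\qquad \lambda=\frac{q^2+\jmath q}{h},\qquad q=\frac{\zeta^2}{1000N}. \tag{17}
$$
Then each $F_n$ is $(\zeta/h)$-Lipschitz, and $V_{t+1}\ge(1+q^2)V_t$ for all $t$.

**Proof:** See Appendix F. ∎

Fix $N,\delta,\nu$ and one of the conditions (EB) or (SM). The best worst-case contraction factor per epoch is
$$
\rho^\star=\inf_{\mu>0}\ \sup\ \limsup_{t\to\infty}\big(\mathbb E\,d(w_0^t)^2\big)^{1/t},
$$
where the supremum is over all initial points and all problems that satisfy Assumption 1 and the chosen condition. Thus $N/(1-\rho^\star)$ measures the number of iterations per digit of accuracy.

**Theorem 3 (Sharp rates).** Let $N\ge3$ and $\kappa\ge100K$. Then
$$
\frac N{1-\rho^\star}=
\begin{cases}
\Theta\big(N\kappa^2+\kappa^4/N\big)&\text{under (EB)},\\[1mm]
\Theta\big(N\kappa+N^{1/3}\kappa^{4/3}\big)&\text{under (SM), if also }\kappa\ge4\sqrt N.
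\end{cases}
$$
In both cases, any step-size that exceeds the bound of Theorem 1 by a sufficiently large absolute factor gives unbounded mean-square error on some planar quadratic game in the class.

**Proof:** See Appendix G. ∎

**Remark.** Consider uniform sampling with $F_n(w)=\lambda w$, where $|\lambda|=\delta$ and $\operatorname{Re}\lambda=\nu$. For every $\mu$,
$$
\mathbb E|w_k|^2\ge|1-\mu\lambda|^{2k}|w_0|^2\ge(1-\kappa^{-2})^k|w_0|^2 .
$$
The bound of [10], [11] for standard SAGA is therefore of the exact order $\kappa^2$ in the range of Theorem 3. Reshuffling wins by an unbounded factor as $\kappa/N\to\infty$. It *loses* by a factor of order $N/\kappa$ when $4\sqrt N\le\kappa\ll N$, so in games the bias is not always harmless.

### B. Comparison with SVRG and AVRG

SVRG uses the direction $F_{n_i}(w_i)-F_{n_i}(w_0)+F(w_0)$, whose lead is zero. The mean lead is also zero for SAGA when the table average is frozen during each epoch, as in [18]. AVRG takes plain stochastic steps in its first epoch, and afterwards uses
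$$
F_{n_i}(w_i^t)-F_{n_i}(w_0^t)+g^t,\qquad g^{t+1}=\frac1N\sum_{i=0}^{N-1}F_{n_i}(w_i^t).
$$
Its lead is $-(N+1)/2$, so its bias points backward.

**Theorem 4 (Divergence of the other implementations).** Let $F_n(w)=\jmath w$ for all $n$, and let $w_0^0=1$. Under RR, for every $N$ and every $\mu>0$, the mean-square error is unbounded for SVRG, for SAGA with a frozen average, and for AVRG.

**Proof:** See Appendix H. ∎

**Table I.** Mean lead, and worst-case iterations per digit in the range of Theorem 3.

| | SAGA, uniform | SAGA+RR | SVRG+RR | AVRG |
|---|---|---|---|---|
| Mean lead | $0$ | $\approx5N/12$ | $0$ | $\approx-N/2$ |
| Under (EB) | diverges | $\Theta(N\kappa^2+\kappa^4/N)$ | diverges | diverges |
| Under (SM) | $\Theta(\kappa^2)$ | $\Theta(N\kappa+N^{1/3}\kappa^{4/3})$ | not studied | not studied |

## IV. Discussion and Future Work

The forward bias needs two ingredients. Reshuffling ensures that the subtracted entry is old, and continual refreshing keeps the table average younger than that entry. Relation (8) and Theorem 4 show that removing either ingredient destroys convergence on a bilinear game.

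We have not optimized the numerical constants. We have also not determined the sharp rate under (SM) for $\kappa<4\sqrt N$, or whether Theorem 2(a) is sharp. The example (17) has non-monotone summands, so the terms $\kappa^4/N$ and $N^{1/3}\kappa^{4/3}$ might improve when every summand is monotone. Constrained problems are another open direction.

## Appendix A: Proof of Lemma 1

Suppose that $\|\phi_{0,n}-w_0\|\le2hf$ for all $n$, which is true for $t=0$. Assume that the second bound in (7) holds for the iterations before $i$. Those directions have norm at most $1.06f$, so $w_0,\dots,w_i$ lie within $1.06hf$ of each other.

Each $\phi_{i,n}$ is one of these points or equals $\phi_{0,n}$, so it lies within $2hf$ of $w_0$. Replacing every argument in (4) by $w_0$ changes each of the three terms by at most $2\eta f$ and produces $F(w_0)$. Induction on $i$ proves (7) for this epoch.

Next, $f_{t+1}\ge(1-1.06\eta)f_t$, and every $\phi_{0,n}^{t+1}$ is an iterate of epoch $t$. Hence
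$$
\|\phi_{0,n}^{t+1}-w_0^{t+1}\|\le1.06\,h_tf_t\le1.08\,h_tf_{t+1}\le2h_{t+1}f_{t+1},
$$
where $h_t=\mu_tN$. This completes the induction on $t$.

## Appendix B: Proof of Lemma 2

Let $g=\frac1N\sum_nF_n(\phi_{0,n})$ and
$$
y_l=F_{n_l}(w_l)-F_{n_l}(\phi_{0,n_l}),\qquad y_l'=F_{n_l}(w_{l+\theta})-F_{n_l}(\phi_{0,n_l}).
$$
Both vectors have norm at most $4\eta f$ by (7). Observation 1 gives $\widehat g_i=g+y_i+\frac1N\sum_{l<i}y_l'$, and therefore
$$
w_k=w_0-\mu kg-\mu\sum_{l<k}\Big(y_l+\frac{k-1-l}{N}\,y_l'\Big). \tag{18}
$$

Run the epoch from the same state with two permutations that differ by one transposition. Let $\Delta$ be the largest distance between corresponding iterates. At an unchanged position, the summand in (18) changes by at most $2\delta\Delta$. At each of the two exchanged positions, it changes by at most $16\eta f$. Thus $\Delta\le2\eta\Delta+32\mu\eta f$, which gives
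$$
\Delta\le33\,\mu\eta f. \tag{19}
$$

Let $\sigma^{il}$ be $\sigma$ with the entries $n_i$ and $n_l$ exchanged, and let $X$ be any vector function of the permutation. Below, $n_i$ and $n_l$ always refer to $\sigma$. The map $\sigma\mapsto\sigma^{il}$ preserves the uniform law, so $\mathbb E_tF_{n_l}(X(\sigma))=\mathbb E_tF_{n_i}(X(\sigma^{il}))$. Averaging over $l$ and using $\frac1N\sum_lF_{n_l}=F$, we obtain
$$
\big\|\mathbb E_t(F_{n_i}-F)(X(\sigma))\big\|\le\delta\max_{\sigma,\,l}\|X(\sigma)-X(\sigma^{il})\|. \tag{20}
$$
Taking $X=w_k$ and using (19) proves (11).

## Appendix C: Proof of Lemma 3

The table sum changes by $\sum_ly_l'$ during the epoch. Hence
$$
z^{t+1}-z^t=w_N-w_0+\mu c_0\Big(\sum_ly_l'-\theta\big(F(w_N)-F(w_0)\big)\Big). \tag{21}
$$
Substitute (18) with $k=N$. Since $Ng+\sum_ly_l=\sum_lF_{n_l}(w_l)$ and $\frac{N-1-l}N-c_0=c_l$, we get
$$
z^{t+1}-z^t=-\mu\sum_l\big(F_{n_l}(w_l)+c_ly_l'\big)-\theta\mu c_0\big(F(w_N)-F(w_0)\big).
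$$
The old table entries disappear in expectation, because $\mathbb E_tF_{n_l}(\phi_{0,n_l})=g$ and $\sum_lc_l=0$. When $\theta=1$, the terms in $F(w_N)$ cancel because $c_{N-1}=-c_0$. Consequently,
$$
\mathbb E_t(z^{t+1}-z^t)=-\mu\sum_im_i\,\mathbb E_tF(w_i)-\mu\xi.
$$
Lemma 2 gives $\|\xi\|\le\frac32\cdot33\,\eta^2f\le50\eta^2f$. Expand the square and write $z^t-w^\star=(w_i-w^\star)+(z^t-w_i)$. This yields (15) with
$$
R=\beta h^2f^2-2\mu\sum_im_i\,\mathbb E_t\big[F(w_i)^{\mathsf T}(z^t-w_i)\big]+\mathbb E_t\|z^{t+1}-z^t\|^2. \tag{22}
$$

Let $b_i=c_0(N-\theta)+i\in[0,3N/2]$. By (7), we have $\|g-F(w_0)\|\le2\eta f$ and
$$
\|z^t-w_i-\mu b_iF(w_0)\|\le7\eta hf,\qquad \|F(w_i)-F(w_0)\|\le1.06\,\eta f. \tag{23}
$$
It follows that $|F(w_i)^{\mathsf T}(z^t-w_i)-\mu b_if^2|\le9\eta hf^2$. From $\sum_iic_i=-(N^2-1)/12$ we compute
$$
\sum_ii\,m_i=\frac{N(N-1)}2-\frac{N^2-1}{12}+\theta Nc_0,
$$
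$$
2\sum_im_ib_i=2N(N-1)-\frac{N^2-1}6=(1+\beta)N^2.
$$
The middle term of (22) is therefore within $18\eta h^2f^2$ of $-(1+\beta)h^2f^2$.

Relations (7) and (21) also give
$$
\|z^{t+1}-z^t+hF(w_0)\|\le6\eta hf+\tfrac\mu2(4N+1.06)\eta f\le9\eta hf .
$$
So the last term of (22) is within $(18\eta+81\eta^2)h^2f^2\le19\eta h^2f^2$ of $h^2f^2$. This proves $|R|\le37\eta h^2f^2$.

Finally, (23) implies $\|z^t-w_i\|\le1.6hf$. Then $f\le\delta\, d(w_0)\le\delta\, d(z^t)+1.6\eta f$, so $f\le1.02\,\delta\, d(z^t)$, and (16) follows.

## Appendix D: Proofs of Theorems 1 and 2

In all cases $\eta\le\beta/210$, so $37\eta\le\beta/4$. Young's inequality gives
$$
2\mu\|\xi\|\,\|z^t-w^\star\|\le\frac\beta4h^2f^2+\omega\|z^t-w^\star\|^2,\qquad \omega=\frac{10^4\eta^4}{\beta N^2}.
$$
Substituting into (15),
$$
\mathbb E_t\|z^{t+1}-w^\star\|^2\le(1+\omega)\|z^t-w^\star\|^2-\frac\beta2h^2f^2-2\mu\sum_im_i\mathbb E_t\big[F(w_i)^{\mathsf T}(w_i-w^\star)\big]. \tag{24}
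$$
The last sum is nonnegative by (3). Except in the proof of Theorem 2(b), let $w^\star$ be the point of $\mathcal W^\star$ nearest to $z^t$.

*Theorem 1(a).* By (EB) and (16), $f^2\ge0.96\,\nu^2d(z^t)^2$. Also $\eta^4/N^2=(h\nu)^2(\eta\kappa/N)^2$, so $\omega\le0.23\,\beta(h\nu)^2$. Thus (24) gives the factor $1-(0.48-0.23)\beta(h\nu)^2$.

*Theorem 1(b).* By (SM) and (16), the last term of (24) is at most $-1.92\,h\nu\, d(z^t)^2$. The step-size condition gives $\omega\le0.002\,\eta/\kappa=0.002\,h\nu$, so the factor is at most $1-h\nu$. In both parts, the bound on $\mathbb E\,d(w_0^t)^2$ follows from (16) and $(1.02/0.98)^2<1.1$.

*Theorem 2(a).* Iterating $V_{t+1}\le(1+\omega)V_t-\frac\beta2h^2\,\mathbb Ef_t^2$ gives
$$
\frac\beta2h^2\sum_{t<T}\mathbb Ef_t^2\le(1+\omega)^TV_0 .
$$
The claim follows from $\omega T\le10^{-5}$ and $V_0\le d(w_0^0)^2/0.96$.

*Theorem 2(b).* Lemma 1 applies because $\mu_{t+1}\ge\mu_t/\sqrt2$. Define $z^t$ using $\mu_t$. Then (24) holds with $z^{t+1}$ replaced by $\check z^{t+1}$, the vector (13) at epoch $t+1$ formed with the old step-size $\mu_t$. By (16),
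$$
\|\check z^{t+1}-z^{t+1}\|=\Big(\frac{\mu_t}{\mu_{t+1}}-1\Big)\|z^{t+1}-w_0^{t+1}\|\le2(\eta_t-\eta_{t+1})\|z^{t+1}-w^\star\|.
$$
Both $\eta_t-\eta_{t+1}$ and $\eta_t^4$ are summable. Hence, for each fixed $w^\star$,
$$
\mathbb E_t\|z^{t+1}-w^\star\|^2\le(1+\varepsilon_t)\|z^t-w^\star\|^2-\tfrac\beta2h_t^2f_t^2,
$$
with deterministic summable $\varepsilon_t\ge0$. The Robbins–Siegmund theorem [19] states that, under such an inequality, $\|z^t-w^\star\|^2$ converges and $\sum_th_t^2f_t^2<\infty$ almost surely. Using a countable dense subset of $\mathcal W^\star$, the convergence holds almost surely for all $w^\star$ simultaneously.

On this event, $z^t$ is bounded and $z^t-w_0^t\to0$ by (16). Since $\sum_th_t^2=\infty$, we have $\liminf f_t=0$. A subsequence of $z^t$ therefore converges to some $\bar w\in\mathcal W^\star$. The sequence $\|z^t-\bar w\|$ converges, so its limit is zero.

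## Appendix E: Proof of Lemma 4

We use the following elementary fact.

**Fact.** Let $W_t$ satisfy a second-order linear recursion with characteristic roots $r_1,r_2$. If $|r_2|>1$, $W_0=1$, and $|W_1|>1$, then $W_t$ is unbounded.

Indeed, $W_{t+1}-r_1W_t=r_2^t(W_1-r_1)$. This is unbounded unless $W_1=r_1$, and in that case $W_t=W_1^t$.

Let $a=\mu\lambda$, $\bar\phi_i=\mathbb E\frac1N\sum_n\phi_{i,n}$, and $p_i=\mathbb Ew_i-\bar\phi_0$. Since $\mathbb E\phi_{0,n_i}=\bar\phi_0$, taking expectations in (4) and (5) gives
$$
\begin{pmatrix}p_{i+1}\\ \bar\phi_{i+1}\end{pmatrix}=B\begin{pmatrix}p_i\\ \bar\phi_i\end{pmatrix},\qquad B=\begin{pmatrix}1-a&-a\\(1-\theta a)/N&1-\theta a/N\end{pmatrix}.
$$
With $P=B^N$, one epoch acts on $(\mathbb Ew_0,\bar\phi_0)$ through
$$
\Pi=\begin{pmatrix}P_{11}&1-P_{11}+P_{12}\\P_{21}&P_{22}-P_{21}\end{pmatrix}.
$$
The initial state is $(1,1)$, so $\mathbb Ew_0^1=1+P_{12}$. By the Fact applied to $W_t=\mathbb Ew_0^t$, it suffices to show that
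$$
|P_{12}|>2,\qquad |\operatorname{tr}\Pi|=|\operatorname{tr}P-P_{21}|>2. \tag{25}
$$

Let $o(1)$ denote quantities that vanish as $\min\{N,\eta\}\to\infty$, uniformly in $\lambda$. The eigenvalues of $B$ are $\chi_k=1-x_k/N$, where
$$
x_1+x_2=(N+\theta)a,\qquad x_1x_2=Na,\qquad |Na|=\eta .
$$
Order them so that $|x_1|\le|x_2|$. Then $|x_2|\ge\eta/2$ and $|x_1|\le2$. It follows that $x_2=Na(1+o(1))$ and $x_1=1+o(1)$. Therefore
$$
\chi_1^N=e^{-1}+o(1),\qquad \chi_2-\chi_1=-a(1+o(1)).
$$

Next, $\det B=1-s\lambda$ with the real number $s=\mu(1-(1-\theta)/N)$. Thus
$$
|\det B|^2\ge1-(\operatorname{Re}\lambda)^2/\delta^2\ge1-1/(16N),
$$
and $|\chi_2|^N\ge e\sqrt{15/16}-o(1)\ge2.63-o(1)$.

The off-diagonal entries of $P$ are those of $B$ multiplied by $(\chi_2^N-\chi_1^N)/(\chi_2-\chi_1)$. Hence
$$
P_{12}=(1+o(1))(\chi_2^N-\chi_1^N),\qquad P_{21}=o(1)\,(\chi_2^N-\chi_1^N).
$$
Both quantities in (25) are then at least $2.63-e^{-1}-o(1)$. This proves (25) once $N$ and $\eta$ exceed an absolute constant.

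For each of the finitely many remaining $N$, both $P_{12}$ and $\operatorname{tr}\Pi$ are polynomials in $a$ with leading term $(1+\theta/N)^{N-1}(-a)^N$. So (25) holds for these $N$ as well, after enlarging $K$.

## Appendix F: Proof of Lemma 5

We have $h|\lambda+\gamma s_n|\le2q+\zeta/2\le\zeta$. Lemmas 1–3 therefore apply with $\eta$ replaced by $\zeta$ and with $w^\star=0$. We compute the leading term of
$$
\xi=\gamma\sum_i\mathbb E_t\big[(1+c_i)s_{n_i}w_i+\theta c_is_{n_i}(w_{i+1}-w_i)\big]. \tag{26}
$$

*Step 1: Approximating the iterates.* Let $\tau_n\in[0,N-\theta]$ be the age of $\phi_{0,n}$, which is determined by the earlier epochs. By Lemma 1, every direction in the current and previous epochs equals $F(w_0)+O(\zeta f)$. Hence
$$
w_l-\phi_{0,n}=-\mu(l+\tau_n)F(w_0)+O(\zeta hf).
$$
Since $h|\lambda|=O(\zeta^2)$, it follows that
$$
y_l=-\mu\gamma s_{n_l}(l+\tau_{n_l})F(w_0)+O(\zeta^2f), \tag{27}
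$$
and likewise for $y_l'$ with the factor $l+\theta+\tau_{n_l}$. Inserting these leading terms into (18) defines
$$
\widehat w_k=w_0-\mu kg+\mu^2\gamma F(w_0)\sum_{l<k}s_{n_l}\Big[l+\tau_{n_l}+\frac{k-1-l}N(l+\theta+\tau_{n_l})\Big].
$$

A transposition changes $w_k-\widehat w_k$ by $O(\mu\zeta^2f)$. Indeed, the unchanged positions contribute at most $2\zeta\Delta$, with $\Delta$ bounded by (19), and the two exchanged positions contribute only $\mu$ times the remainders in (27). Apply (20) to $X=w_k-\widehat w_k$. It shows that replacing the iterates by $\widehat w_k$ changes (26) by $O(\zeta^3f)$.

*Step 2: Computing the expectation.* Let
$$
S(x)=\frac1N\sum_ns_n^2(x+\tau_n),\qquad \varsigma=\frac1N\sum_ns_n^2\ge\frac23 .
$$
We have $\mathbb E_ts_{n_i}=0$, and $\mathbb E_t[s_{n_i}\mid n_l]=-s_{n_l}/(N-1)$ for $l\ne i$. Therefore
$$
\mathbb E_t[s_{n_i}\widehat w_i]=-\mu^2\gamma F(w_0)X_i,\qquad \mathbb E_t[s_{n_i}(\widehat w_{i+1}-\widehat w_i)]=\mu^2\gamma F(w_0)Y_i,
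$$
where
$$
X_i=\frac1{N-1}\sum_{l<i}\Big[S(l)+\frac{i-1-l}NS(l+\theta)\Big]\ge\frac{\varsigma\, i(i-1)}{2(N-1)},
$$
$$
Y_i=S(i)-\frac1{N(N-1)}\sum_{l<i}S(l+\theta).
$$

If $\theta=1$ and $i\le N-2$, then $S(i+1)\le2\varsigma(N-1)$, so $Y_{i+1}-Y_i\ge\varsigma(1-2/N)\ge0$. The $c_i$ decrease and sum to zero, so Chebyshev's sum inequality gives $\sum_ic_iY_i\le0$. For both values of $\theta$, using $1+c_i\ge1/2$, we conclude that
$$
\Gamma=\frac1{N^2}\sum_i\big[(1+c_i)X_i-\theta c_iY_i\big]\ge\frac{\varsigma(N-2)}{12N}\ge\frac1{54}.
$$
Since $h^2\gamma^2=-\jmath\zeta^2/4$, relation (26) becomes
$$
\xi=\tfrac14\jmath\,\Gamma\zeta^2F(w_0)+O(\zeta^3f).
$$

*Step 3: Growth of the energy.* By (16) and (17), $hF(w_0)=\jmath qz^t(1+O(\zeta))$. For a sufficiently small absolute constant $\zeta_0$, the term of (15) that contains $\xi$ therefore satisfies
$$
-2\mu\operatorname{Re}\big(\overline{z^t}\,\xi\big)=\frac{\Gamma\zeta^2q}{2N}(1+O(\zeta))|z^t|^2\ge\frac{1000}{216}\,q^2|z^t|^2\ge4.6\,q^2|z^t|^2 .
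$$
The remaining terms are bounded using (16):
$$
2\mu\sum_im_i(\operatorname{Re}\lambda)\,\mathbb E_t|w_i|^2\le2.1\,q^2|z^t|^2,\qquad \beta h^2f^2+|R|\le1.3\,q^2|z^t|^2 .
$$
Thus $\mathbb E_t|z^{t+1}|^2\ge(1+q^2)|z^t|^2$.

## Appendix G: Proof of Theorem 3

The upper bounds on $N/(1-\rho^\star)$ follow from Theorem 1 with the largest permitted step-sizes, since $h\nu=\eta/\kappa$.

For the converse, suppose that $\mu$ keeps the mean-square error bounded on every planar quadratic game in the class. Any other $\mu$ has worst-case factor at least one. Apply Lemma 4 with $\operatorname{Re}\lambda=0$ under (EB), and with $\operatorname{Re}\lambda=\nu$ under (SM). It gives $\eta<K$.

Now take $\zeta=\zeta_0\eta/K$ in Lemma 5. The summands are $\delta$-Lipschitz, their average is monotone, and by (16) the error is unbounded from $w_0^0=1$. This example must therefore violate the condition that defines the class. Under (EB) this forces $h\nu>q$, and under (SM) it forces $h\nu>q^2$. Since $q=\Theta(\eta^2/N)$, we obtain
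$$
\eta=O\big(\min\{1,N/\kappa\}\big)\ \text{ under (EB)},\qquad \eta=O\big(\min\{1,(N^2/\kappa)^{1/3}\}\big)\ \text{ under (SM)}. \tag{28}
$$
This proves the assertion about step-sizes.

Finally, $h\nu<K/\kappa\le1/100$. Lemmas 1 and 3 thus apply to $\nu$-Lipschitz problems, with $\eta$ replaced by $h\nu$.

- Under (SM), take $F_n(w)=\nu w$. Then (7) gives $|w_0^{t+1}|\ge(1-1.06h\nu)|w_0^t|$, so the contraction factor is at least $1-3h\nu$.
- Under (EB), take $F_n(w)=\jmath\nu w$. Both $\xi$ and the sum in (15) vanish, so $V_{t+1}\ge(1-2(h\nu)^2)V_t$.

Substituting $h\nu=\eta/\kappa$ and using (28) gives the lower bounds.

## Appendix H: Proof of Theorem 4

Let $r=1-\jmath\mu$, so that $|r|>1$. The SVRG direction equals $\jmath w_i$. With a frozen average, the SAGA direction has mean $\jmath\,\mathbb Ew_i$ by Observation 1. In both cases $\mathbb Ew_0^t=r^{Nt}$, which is unbounded.

For AVRG, write $g^t=\jmath\psi_t$ for $t\ge1$, and set $\psi_0=w_0^0$ to represent the first epoch. The inner recursion gives $w_i^t-w_0^t+\psi_t=r^i\psi_t$. With $H=\frac1N\sum_{i=0}^{N-1}r^i$,
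$$
\begin{pmatrix}w_0^{t+1}\\ \psi_{t+1}\end{pmatrix}=\begin{pmatrix}1&r^N-1\\1&H-1\end{pmatrix}\begin{pmatrix}w_0^t\\ \psi_t\end{pmatrix}.
$$
This matrix has trace $H$ and determinant $D=H-r^N$. Using $r^N=1-\jmath hH$, we find
$$
\operatorname{Re}(H-D\overline H)=2\operatorname{Re}H-|H|^2=(1-|D|^2)+(|r|^{2N}-1)>1-|D|^2 .
$$
If both eigenvalues $r_1,r_2$ were in the closed unit disc, we would instead have
$$
|H-D\overline H|=\big|r_1(1-|r_2|^2)+r_2(1-|r_1|^2)\big|\le(|r_1|+|r_2|)(1-|D|)\le1-|D|^2 .
$$
So one eigenvalue has modulus greater than one. Since $|w_0^1|=|r|^N>1$, the Fact in Appendix E shows that $w_0^t$ is unbounded.
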